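\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[paper=a4paper,margin=2.2cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\E}{\mathbb E}
\newcommand{\Rot}{\mathcal R}
\newcommand{\e}{\mathbf e}
\newcommand{\tru}{\natural}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}

\begin{document}

\title{A Computational Threshold for Dual Quaternion SLAM\\ with Random Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask when the simultaneous localization and mapping (SLAM) problem can be solved in polynomial time with the accuracy of maximum likelihood. The measurements are unit dual quaternions with independent isotropic noise, of level $\sigma$ in rotation and $\tau$ in translation. Consider a pose graph with diameter $D$ and $k$ loops, on a map of size $\rho$, with small drift $\sigma\sqrt D$. We show that the answer changes at $\tau\approx\sigma^2\rho\sqrt D$, up to powers of $k$. For larger $\tau$, the power method followed by Gauss--Newton steps converges linearly to the maximum likelihood estimator. For smaller $\tau$, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time estimator improves on dead reckoning by more than a constant factor in the worst case, even on instances where maximum likelihood improves on it by an arbitrary polynomial factor. We then show that, for any fixed small noise levels, a gap of this kind already occurs on maps of size $O((\tau/\sigma)\log k)$. Thus SLAM is hard as an estimation problem with random noise, and not only as an optimization problem with adversarial data.
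\end{abstract}

\section{Introduction}\label{sec:intro}

The SLAM problem asks for $n$ rigid poses from noisy measurements of their relative poses along the edges of a graph. In \cite{CQ24}, Cui and Qi wrote it as a rank-one completion problem for a dual quaternion Hermitian matrix, and solved the rank-one subproblem by a power method. Their motivation was that the Gauss--Newton method can stop at local minimizers. Hadi, Bendory and Sharon \cite{HBS23} built a spectral estimator on this power method. Zhao, Zhu and So \cite{ZZS26} proved error bounds for the spectral estimator and for a generalized power method. In dual arithmetic, the standard part of a sum or product does not depend on the dual parts. These methods therefore estimate the orientations from the rotation measurements alone. The maximum likelihood estimator (MLE) also uses the translations for this purpose, and can be far more accurate. Can an efficient method always recover the accuracy that dual arithmetic gives up?

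The known results leave this open. On one hand, the semidefinite relaxation is exact below a noise level that depends on the instance \cite{RCBL19}. There are also guarantees for spectral initialization \cite{DRL22} and for low-rank relaxations of the rotation problem \cite{MB24}. On the other hand, minimizing the cost function is NP-hard. But that statement concerns adversarial measurements, and it is compatible with an efficient, statistically optimal estimator under random noise. Computational lower bounds for synchronization with random noise, such as \cite{Li26}, concern compact groups and large noise, and rest on the low-degree heuristic.

In this paper, we show that the answer is negative, and we locate where it changes. Let the graph have diameter at most $D$ and at most $k$ independent loops, let the map have size at most $\rho$, and let $\sigma$ and $\tau$ be the noise levels. Define the {\bf drift} and the {\bf coupling number} by
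\begin{equation}\label{equ:gamma}
\Delta=\min\{1,\sigma\sqrt D\},\qquad \Gamma=\frac{\sigma\rho}{\tau}\,\Delta .
\end{equation}
When $\tau\le\sigma\rho$ and $\sigma\sqrt D\le1$, dead reckoning, that is, multiplying the measurements along a shortest path, has relative error $O(\Delta)$. If $\sqrt k(\Delta+\Gamma)$ is small, then the MLE can be computed on every graph (Theorem~\ref{thm:easy}). Our main result, Theorem~\ref{thm:hard}, treats $\Gamma\ge Ck^2$. It gives instances on which the MLE locates every pose with relative error $O(k^{3/2}\Delta/\Gamma)$, while every efficient estimator has worst-case relative error of order $\Delta$, unless $\mathrm{NP}=\mathrm{RP}$. So in this regime, the best efficient rate is attained by a method that ignores the translations when it estimates the orientations. For large drift, Theorem~\ref{thm:log} produces a gap with $\log k$ in place of $k^2$. Corollary~\ref{cor:unit} shows that it persists when $\sigma=\tau$ and every step has length at most one. To our knowledge, these are the first gaps between statistical and efficient estimation for SLAM with independent random noise.

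The hard instances are mechanical linkages. Saxe \cite{Sa79} proved that realizing a graph with given distances is NP-hard. Aspnes, Goldenberg and Yang \cite{AGY04} proved hardness of localization under the promise of a unique solution. Basu et al.\ \cite{BGMS06} proved hardness when distances and angles have small adversarial errors. Here every edge reports a full relative pose, and the reduction is not allowed to choose the errors. We build a linkage whose translation measurements have a law that does not depend on the solution, and whose rotation measurements depend on it by less than the noise can reveal. Hiding a small shift in noise is known in cryptography as noise flooding. Worst-case assumptions were used for a statistical lower bound in sparse regression in \cite{ZWJ14}. Our algorithm follows the common practice of estimating rotations first \cite{CTDD15}, and Carlone \cite{Ca13} analyzed the Gauss--Newton method for planar pose graphs. The point of Theorem~\ref{thm:easy} is that its condition matches the lower bound.

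The paper is organized as follows. Section~\ref{sec:prelim} describes the model and estimates the noise along a path. Section~\ref{sec:easy} gives the algorithm and its convergence. Section~\ref{sec:bars} encodes Boolean equations in bar frameworks. Section~\ref{sec:hard} turns these into pose graphs and proves the lower bounds. Section~\ref{sec:final} lists some open questions.

\section{Unit Dual Quaternions and the SLAM Model}\label{sec:prelim}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

\subsection{Unit dual quaternions}

Let $\U$ be the group of unit quaternions, and identify $\R^3$ with the vector quaternions. Each $r\in\U$ defines the rotation $\Rot(r)v=rvr^*$, and $\|\Rot(r)-\Rot(r')\|\le2|r-r'|$. Every $r\in\U$ has a logarithm in $\R^3$ with $|\log r|\le\frac\pi2|r-1|$.

Let $\epsilon$ be the infinitesimal unit. The {\bf pose} with orientation $r_i\in\U$ and position $p_i\in\R^3$ is the unit dual quaternion $\hat x_i=(1+\frac12p_i\epsilon)r_i$. We write $R_i=\Rot(r_i)$, and call $R_i\e_1$ the {\bf heading} of the pose. The relative pose of $i$ and $j$ is
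\[
\hat x_i^*\hat x_j=\Big(1+\tfrac12R_i^\top(p_j-p_i)\epsilon\Big)r_i^*r_j .
\]

\subsection{The noise model}

An {\bf instance} consists of a connected directed graph $G=(V,E)$, with $n$ vertices and $m$ edges, and true poses $(r_i^\tru,p_i^\tru)$. Paths and distances in $G$ ignore the directions of the edges. The instance has {\bf type} $(k,D,\rho)$ if $m-n+1\le k$, the diameter of $G$ is at most $D$, and $|p_i^\tru-p_j^\tru|\le\rho$ for all $i,j$. True and estimated poses are normalized so that the first pose is $\hat1$.

For each edge $e=(i,j)$ we observe the unit dual quaternion $\hat q_e=(1+\frac12t_e\epsilon)q_e$, where
\begin{equation}\label{equ:model}
q_e=(r_i^\tru)^*r_j^\tru z_e,\qquad t_e=(R_i^\tru)^\top(p_j^\tru-p_i^\tru)+\tau g_e .
\end{equation}
Here $g_e$ is standard Gaussian in $\R^3$, and $z_e$ has the von Mises--Fisher density on $\U$, proportional to $\exp(-|z-1|^2/2\sigma^2)$, with $0<\sigma\le1$. All these variables are independent. An MLE is any minimizer of
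\begin{equation}\label{equ:f}
f=\sum_{e=(i,j)\in E}\Big(\sigma^{-2}|r_j-r_iq_e|^2+\tau^{-2}|p_j-p_i-R_it_e|^2\Big).
\end{equation}
The {\bf cost} of a set of edges is its contribution to $f$.

An estimator is {\bf efficient} if it is a randomized algorithm that receives $G$, the parameters, and the measurements rounded to any polynomial number of bits, and runs in time polynomial in the input length and $1/\sigma$. It receives the quaternions with their correct signs. Hence our lower bounds also apply to methods that work with rotation matrices.

\begin{Lem}\label{lem:noise}
Let $z,z_1,z_2,\dots$ be independent copies of the rotation noise, and let $r\in\U$.
\begin{itemize}
\item[(i)] The variables $z$, $z^*$ and $rzr^*$ have the same law, and $|z-1|$ is stochastically dominated by $\sigma|g_e|$. Also, $\E|z_1\cdots z_\ell-1|^2\le3\sigma^2\ell$.
\item[(ii)] The Kullback--Leibler divergence of the law of $rz$ from that of $z$ is at most $|r-1|^2/2\sigma^2$.
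\item[(iii)] If $\sigma^2\ell\ge1$, the law of $z_1\cdots z_\ell$ is within $Ce^{-\sigma^2\ell/2}$ of the uniform law in total variation.
\end{itemize}
\end{Lem}
\begin{proof}
$(i)$ The symmetries are clear. The density of $u=|z-1|$ on $[0,2]$ is proportional to $u^2e^{-u^2/2\sigma^2}\sqrt{1-u^2/4}$. The last factor is decreasing, which gives the domination. By symmetry, $\E z=A$ for a real $A\in(0,1)$. Hence $\E|z_1\cdots z_\ell-1|^2=2(1-A^\ell)\le\ell\,\E|z-1|^2\le3\sigma^2\ell$.

$(ii)$ The divergence equals $\sigma^{-2}\E\langle rz,r-1\rangle=A|r-1|^2/2\sigma^2$.

$(iii)$ The irreducible character of $\U$ of dimension $d$ is $\sin(d\phi)/\sin\phi$, where $\cos\phi$ is the scalar part. Its mean under the noise is $dI_d/I_1$, where $I_d$ is the modified Bessel function evaluated at $\sigma^{-2}$. So the $\chi^2$-divergence of the product from the uniform law is $\sum_{d\ge2}d^2(I_d/I_1)^{2\ell}$. We have $I_{d+1}(x)/I_d(x)\le x/(d+\sqrt{d^2+x^2})$ by \cite{Am74}, and hence $I_d/I_1\le(1+\sigma^2)^{1-d}$. Since $(1+\sigma^2)^2\ge e^{\sigma^2}$, the sum is at most $Ce^{-\sigma^2\ell}$.
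\end{proof}

\subsection{The noise along a path}

Write candidate poses as $r_i=w_ir_i^\tru$ and $p_i=W_ip_i^\tru+v_i$, where $W_i=\Rot(w_i)$. Let $\zeta_e=r_j^\tru z_e(r_j^\tru)^*$. Then \eqref{equ:model} gives
\begin{equation}\label{equ:coords}
|r_j-r_iq_e|=|w_j-w_i\zeta_e|,\qquad p_j-p_i-R_it_e=(W_j-W_i)p_j^\tru+v_j-v_i-\tau R_ig_e .
\end{equation}
{\bf Dead reckoning} along a path starts from the true first pose and makes all residuals on the path zero. The second part of the next lemma shows where $\Gamma$ comes from.

\begin{Lem}\label{lem:path}
Consider a path with $\ell$ edges, where $\sigma^2\ell\le3$, whose true positions are within $\rho$ of each other.
\begin{itemize}
\item[(i)] Dead reckoning estimates the last orientation with mean squared error at most $C\sigma^2\ell$, and the last position with mean squared error at most $C(\sigma^2\rho^2+\tau^2)\ell$.
\item[(ii)] Fix the two ends, which may be the same vertex, at their true poses. Then the inner poses can be chosen so that the expected cost of the path is at most $C(1+\sigma^4\rho^2\ell/\tau^2)$, and $\E\max_j|p_j-p_j^\tru|^2\le C(\sigma^2\rho^2+\tau^2)\ell$.
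\end{itemize}
\end{Lem}
\begin{proof}
Number the vertices $0,\dots,\ell$, put the origin at $p_0^\tru$, and let $a=\sigma\sqrt\ell$. By \eqref{equ:coords}, for either direction of the $j$-th edge, its two residuals have norms
\[
|w_j-w_{j-1}\zeta_j|\quad\text{and}\quad|(W_j-W_{j-1})y_j+v_j-v_{j-1}-\tau n_j| .
\]
Here $y_j$ is the true position of the head of the edge, so $|y_j|\le\rho$, and the $\zeta_j$ are independent copies of $z$. Our $w_j$ will depend only on the rotation noise. Then the $n_j$ are independent standard Gaussian vectors.

Write $X=O_*(y)$ if $\|X\|_{L^q}\le C_qy$ for every $q<\infty$. Such bounds can be multiplied, by H\"older's inequality. By Burkholder's inequality, a martingale with $\ell$ increments of size $O_*(y)$ has maximum $O_*(y\sqrt\ell)$.

Let $h_j$ be the vector part of $\zeta_j$. It is centered and $O_*(\sigma)$. Put $b_j=\zeta_1\cdots\zeta_j$, $B_j=\Rot(b_j)$ and $M_j=\sum_{i\le j}(B_i-B_{i-1})y_i$. Then
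\[
b_j-b_{j-1}=b_{j-1}h_j+O_*(\sigma^2),\qquad M_j-M_{j-1}=2B_{j-1}(h_j\times y_j)+O_*(\rho\sigma^2).
\]
The leading terms are martingale increments. Hence $\max_j|b_j-1|=O_*(a)$ and $\max_j|M_j|=O_*(\rho a)$. Applying the martingale bound to $(b_{j-1}-1)h_j$ and $(B_{j-1}-I)(h_j\times y_j)$, we also get
\begin{equation}\label{equ:second}
b_\ell=1+\sum_jh_j+O_*(a^2),\qquad M_\ell=2\sum_jh_j\times y_j+O_*(\rho a^2).
\end{equation}

$(i)$ Dead reckoning is $w_j=b_j$ and $v_j=-M_j+\tau\sum_{i\le j}n_i$, so the claim follows.

$(ii)$ Let $\delta\in\R^{3\ell}$ be the vector of least norm with $\sum\delta_j=\sum h_j$ and $\sum\delta_j\times y_j=\sum h_j\times y_j$. It is the projection of $h$ onto a fixed subspace of dimension at most six. Thus $|\delta|=O_*(\sigma)$ and $\sum|\delta_j|=O_*(a)$. By \eqref{equ:second}, $\gamma=\log(\exp(-\sum\delta_j)\,b_\ell)$ is $O_*(a^2)$. Define
\[
d_j=\exp(-j\gamma/\ell)\exp\Big(-\sum_{i\le j}\delta_i\Big),\qquad w_j=d_jb_j .
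\]
Then $w_0=w_\ell=1$. The $j$-th rotation residual is $|d_j-d_{j-1}|\le|\delta_j|+|\gamma|/\ell$, so the rotation cost is $O_*(1)$.

Let $U_j=\Rot(d_j)$ and $\Lambda=|\gamma|+\sum|\delta_j|=O_*(a)$. We have
\[
A_j:=\sum_{i\le j}(W_i-W_{i-1})y_i=\sum_{i\le j}U_i(M_i-M_{i-1})+\sum_{i\le j}(U_i-U_{i-1})B_{i-1}y_i .
\]
By summation by parts, the first sum is $M_j+O(\Lambda\max_i|M_i|)$. For the second sum, we use $(U_i-U_{i-1})y=-2\delta_i\times y+O((\Lambda|\delta_i|+|\gamma|/\ell)|y|)$. Together these give
\[
\max_j\Big|A_j-M_j+2\sum_{i\le j}\delta_i\times y_i\Big|=O_*(\rho a^2).
\]
Hence $\max_j|A_j|=O_*(\rho a)$, and $A_\ell=O_*(\rho a^2)$ by \eqref{equ:second} and the choice of $\delta$. Finally, let $Z_j=A_j-\tau\sum_{i\le j}n_i$ and $v_j=-Z_j+(j/\ell)Z_\ell$. Then $v_0=v_\ell=0$, and the translation cost is $|Z_\ell|^2/\tau^2\ell$. Both bounds follow.
\end{proof}

\section{The Power Method for a Small Coupling Number}\label{sec:easy}

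Let $L$ be the quaternion Hermitian matrix with $u^*Lu=\sum_{e=(i,j)}|u_i-q_eu_j|^2$. It is the standard part of the dual quaternion Laplacian of the measurements. For $u_i=r_i^*$, the number $\sigma^{-2}u^*Lu$ is the rotation cost.

Let $\Pi$ be the orthogonal projection of $(\R^3)^E$ whose kernel consists of the vectors $(p_j-p_i)_e$. Given initial orientations $r^{(0)}$, write $r_i=\exp(\xi_i)r_i^{(0)}$ with $\xi_i\in\R^3$ and $\xi_1=0$. The minimum of $f$ over the positions is $|F(\xi)|^2$, where
\[
F(\xi)=\Big(\sigma^{-1}(r_j-r_iq_e)_e,\ \tau^{-1}\Pi(R_it_e)_e\Big).
\]
We use the Euclidean norm $\|\xi\|^2=\sigma^{-2}\sum_e|\xi_j-\xi_i|^2$. Summing along a shortest path gives
\begin{equation}\label{equ:sup}
\max_i|\xi_i|\le\sigma\sqrt D\,\|\xi\| .
\end{equation}

\begin{algorithm}
\caption{The power method with Gauss--Newton refinement}\label{alg:main}
\begin{algorithmic}
\Require The graph, the measurements, $\sigma$, $\tau$, and a number of steps $T$.
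\State Run $\lceil Cmn\sigma^{-2}\log(mn/\sigma)\rceil$ power iterations on $2mI-L$ from a random unit vector.
\State Scale the result $u$ so that $|u|^2=n$. Set $r_i^{(0)}=u_1u_i^*/(|u_1||u_i|)$ and $\xi^{(0)}=0$.
\For{$t=0,\dots,T-1$}
\State Let $\xi^{(t+1)}$ minimize $|F(\xi^{(t)})+F'(\xi^{(t)})(\xi-\xi^{(t)})|$.
\EndFor
\State \textbf{Output:} The orientations $\exp(\xi_i^{(T)})r_i^{(0)}$ and their least squares positions.
\end{algorithmic}
\end{algorithm}

The eigenvalues of $L$ lie in $[0,2m]$. Each power iteration damps the components with eigenvalue above $\lambda_{\min}(L)+\sigma^2/2n$ by a factor of at most $1-\sigma^2/4mn$, relative to the dominant component. With probability at least $0.999$, the latter initially has squared norm at least $c/n$. In that case
\begin{equation}\label{equ:power}
u^*Lu\le n\lambda_{\min}(L)+\sigma^2 .
\end{equation}

\begin{Prop}\label{prop:GN}
Suppose that \eqref{equ:power} holds. Suppose that some poses $(\bar r_i,\bar p_i)$ satisfy $f\le K^2$ and $|\bar p_i-\bar p_j|\le\bar\rho$, where $K\ge1$ and
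\[
K\sigma\sqrt D\,(1+\sigma\bar\rho/\tau)\le c .
\]
Then the MLE is unique, and its coordinates $\xi^\star$ satisfy $\|\xi^{(t)}-\xi^\star\|\le CK2^{-t}$.
\end{Prop}
\begin{proof}
We may assume that $\bar r_1=1$ and $\bar p_1=0$. We first bound the initial error. By \eqref{equ:power}, $u^*Lu\le2\sigma^2K^2$. Summing along paths gives $\big||u_i|-|u_j|\big|\le\sigma K\sqrt{2D}\le\frac12$ for all $i,j$. Some $|u_i|$ is at least one, so all are at least $\frac12$. Normalization is $2$-Lipschitz on this region. Hence $r^{(0)}$ has rotation cost at most $8K^2$.

Let $r$ have rotation cost at most $K^2$ and $r_1=1$, and put $w_i=r_i(r_i^{(0)})^*$. On each edge,
\[
|w_j-w_i|\le|r_j-r_iq_e|+|r_j^{(0)}-r_i^{(0)}q_e| .
\]
Thus $|w_i-1|\le4\sigma K\sqrt D\le\frac12$, and $\xi_i=\log w_i$ satisfies $\|\xi\|\le C_1K$ for an absolute constant $C_1$. This applies to the coordinates $\bar\xi$ of $\bar r$, and to the coordinates $\xi^\star$ of any MLE.

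Next we bound $F''$ on the ball $\mathcal B=\{\|\xi\|\le2C_1K\}$, on which $|\xi_i|\le1$. Let $W_i=\Rot(\exp(\xi_i)\exp(-\bar\xi_i))$ and $\bar s_e=\bar p_j-\bar p_i-\bar R_it_e$. Then
\begin{align*}
r_j-r_iq_e&=(\exp\xi_j-\exp\xi_i)\,r_j^{(0)}+\exp(\xi_i)\,(r_j^{(0)}-r_i^{(0)}q_e),\\
R_it_e&=(W_j\bar p_j-W_i\bar p_i)-(W_j-W_i)\bar p_j-W_i\bar s_e .
\end{align*}
The first term of the second line is removed by $\Pi$. Take directions $\psi,\chi$ with $\|\psi\|=\|\chi\|=1$. By \eqref{equ:sup}, the second derivatives of $\exp\xi_j-\exp\xi_i$ and of $W_j-W_i$ in these directions are at most
\[
C\sigma\sqrt D\big(|\psi_j-\psi_i|+|\chi_j-\chi_i|\big)+C\sigma^2D\big(|\xi_j-\xi_i|+|\bar\xi_j-\bar\xi_i|\big).
\]
Since $K\sigma\sqrt D\le1$, the $\ell_2$-norm of this bound over the edges is at most $C\sigma^2\sqrt D$. The two terms that contain residuals contribute at most $CK\sigma^2D$ to $F''$. Therefore
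\[
\|F''\|\le\mu:=C\sigma\sqrt D\,(1+\sigma\bar\rho/\tau)\quad\text{on }\mathcal B,
\]
and $\mu K$ is as small as we wish. The rotation part alone gives $|F'(0)\psi|\ge(1-3K\sigma\sqrt D)\|\psi\|$. Hence $|F'(\xi)\psi|\ge\frac12\|\psi\|$ on $\mathcal B$.

The rest is the classical Gauss--Newton estimate. Let $\|\xi^{(t)}-\xi^\star\|=d\le C_1K$, which holds for $t=0$. Then $\xi^{(t)}\in\mathcal B$. Let $J=F'(\xi^{(t)})$, so that $\|J^\dagger\|\le2$. By Taylor's formula,
\[
\|\xi^{(t+1)}-\xi^\star\|\le\|J^\dagger F(\xi^\star)\|+\mu d^2 .
\]
We have $F'(\xi^\star)^\top F(\xi^\star)=0$ and $|F(\xi^\star)|\le K$. Hence
\[
\|J^\dagger F(\xi^\star)\|=\|(J^\top J)^{-1}(J-F'(\xi^\star))^\top F(\xi^\star)\|\le4\mu Kd .
\]
The new error is therefore at most $d/2$. As the iterates converge to every MLE, there is only one.
\end{proof}

Before running Algorithm~\ref{alg:main}, we repeatedly delete vertices of degree one. Afterwards we restore them with zero residuals and renormalize the first pose. This does not change the MLE.

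\begin{Thm}\label{thm:easy}
Consider any instance of type $(k,D,\rho)$ with $k\ge1$ and $\sqrt k\,(\Delta+\Gamma)\le c$. With probability at least $0.99$, the MLE is unique and Algorithm~\ref{alg:main} converges to it linearly with ratio $\frac12$.
\end{Thm}
\begin{proof}
The hypothesis forces $\Delta=\sigma\sqrt D$. If $G$ is a tree, there is nothing to prove. Otherwise, we may assume that all degrees are at least two. Mark the vertices of degree at least three, or one vertex if $G$ is a cycle. The marked vertices split $G$ into at most $3k$ paths. Each has at most $2D+1$ edges, since its middle vertex is within distance $D$ of an end.

Give the marked vertices their true poses, and apply Lemma~\ref{lem:path}(ii) to each path. By Markov's inequality, with probability at least $0.995$ the resulting poses satisfy $f\le K^2:=Ck$, and their positions have diameter at most $\bar\rho=\rho+C\sqrt{kD}(\sigma\rho+\tau)$. For small $c$ we get $\sigma\bar\rho/\tau\le2\sigma\rho/\tau+1$. So Proposition~\ref{prop:GN} applies.
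\end{proof}

\section{Bar Frameworks for Boolean Equations}\label{sec:bars}

\subsection{Boolean systems}

A {\bf system} $\Phi$ has variables $s_i\in\{\pm1\}$ and clauses
\begin{equation}\label{equ:clause}
u_1s_{i_1}+u_2s_{i_2}+u_3s_{i_3}=-1,\qquad u\in\{\pm1\}^3 .
\end{equation}
A clause says that exactly one of three literals is true. Variables may repeat in a clause. Let $|\Phi|$ be the number of variables plus the number of clauses.

A Boolean circuit can be written as a system of linear size with the same number of solutions. Indeed, in $0$--$1$ notation with $\bar x=1-x$, the clauses
\[
z+a+\bar x=1,\qquad z+b+\bar y=1,\qquad x+b+d=1
\]
force $z=x\wedge y$ and determine $a,b,d$. The clause $x+\bar x+\bar x=1$ forces $x=1$.

\begin{Lem}\label{lem:sat}
\begin{itemize}
\item[(i)] Suppose that a randomized polynomial-time algorithm, given any system with a unique solution $s$, returns $s_1$ with probability at least $0.55$. Then $\mathrm{NP}=\mathrm{RP}$.
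\item[(ii)] From a system $\Phi$ with a unique solution $s$, one can compute in polynomial time a system $\Psi$ and a set $O$ of at least $c|\Psi|$ of its variables, with the following properties. Each variable occurs in at most $C$ clauses. The system $\Psi$ has a solution. Every assignment that violates $\nu$ clauses gives the value $s_1$ to all but at most $C\nu$ variables of $O$.
\end{itemize}
\end{Lem}
\begin{proof}
$(i)$ By relabeling and majority votes, we find all of $s$ with high probability, and we can check the answer. The randomized reduction of Valiant and Vazirani \cite{VV86} keeps an unsatisfiable formula unsatisfiable. It turns a satisfiable formula into a uniquely satisfiable one with inverse polynomial probability. Hence satisfiability is in RP.

$(ii)$ Apply the PCP theorem \cite{ALMSS98} to the two statements ``$\Phi$ has a solution with $s_1=\pm1$''. We get 3-CNF formulas $\varphi_+$ and $\varphi_-$. The formula for the true statement is satisfiable, and every assignment violates a fixed positive fraction of the other. We may assume that they have disjoint variables and $M$ clauses each. Take a new variable $y$, and weaken each clause of $\varphi_\pm$ by the literal ``$y\ne\pm1$''. The conjunction is satisfiable with $y=s_1$. Every assignment with $y\neq s_1$ violates at least $cM$ of its clauses.

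Now use the expander replacement of \cite{PY91}. Each occurrence of a variable gets its own copy, and the copies are joined by equalities along a bounded-degree expander. The number of copies that disagree with their majority is then at most $C$ times the number of violated equalities. Finally, write each constraint as a system of constant size. Let $O$ be the $2M$ copies of $y$.

If $\nu$ clauses are violated, the majority assignment violates at most $C\nu$ clauses of the conjunction. If the majority value of $y$ is $s_1$, the claim follows. Otherwise $C\nu\ge cM$, and the claim is trivial.
\end{proof}

\subsection{The framework}

A {\bf bar framework} in $\R^3$ has free points, fixed points called {\bf anchors}, and bars that prescribe distances. Each free point $P$ will have a center $P^\circ$ and a radius $\varrho$. For an anchor, we set $P^\circ=P$. To {\bf tie $P$ along $u$ with offset $\kappa$} means to add two new anchors $P^\circ\pm u$, joined to $P$ by bars of squared lengths $|u|^2\mp2\kappa+\varrho^2$. These two bars are equivalent to
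\begin{equation}\label{equ:tie}
|P-P^\circ|^2=\varrho^2,\qquad u\cdot(P-P^\circ)=\kappa .
\end{equation}

Fix a system $\Phi$, a set $O$ of its variables, and numbers $0<\alpha\le\beta\le\frac1{10}$. The free points are as follows.
\begin{itemize}
\item For each variable $i$ and $l=1,2,3$, the point $X_{il}$ has center $\e_l$ and radius $\alpha$. It is tied along the other two coordinate vectors with offset $0$.
\item For each variable $i$, the point $Y_i$ has center $0$ and radius $\sqrt3\alpha$. It is tied along $\e_1-\e_2$ and $\e_2-\e_3$ with offset $0$. Bars of squared length $1+2\alpha^2$ join it to $X_{i1},X_{i2},X_{i3}$.
\item For each clause $\mathcal C$ as in \eqref{equ:clause}, the point $Y_{\mathcal C}$ has center $0$ and radius $\sqrt3\alpha$. It is tied along $u$ with offset $-\alpha$. Bars of squared length $1+2\alpha^2$ join it to $X_{i_11},X_{i_22},X_{i_33}$.
\item For each $i\in O$, the point $T_i$ has center $-(\alpha/\beta)\e_2$ and radius $\beta$. It is tied along $\e_1$ and $\e_3$ with offset $0$. A bar of squared length $1+\alpha^2+\beta^2+\alpha^2/\beta^2$ joins it to $X_{i1}$.
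\end{itemize}
The number $N$ of bars is at most $24|\Phi|$. A solution $s$ of $\Phi$ satisfies all the bars through the placement
\begin{equation}\label{equ:place}
\begin{aligned}
X_{il}(s)&=(1+\alpha s_i)\e_l,& Y_i(s)&=\alpha(s_i,s_i,s_i),\\
T_i(s)&=(\beta s_i-\alpha/\beta)\e_2,& Y_{\mathcal C}(s)&=\alpha(s_{i_1},s_{i_2},s_{i_3}).
\end{aligned}
\end{equation}
All these points, and all the anchors, lie in the ball of radius $2$. The two centers of each bar are at distance at least one. Hence the direction of a bar $PQ$ in \eqref{equ:place} differs from that of $Q^\circ-P^\circ$ by an angle of at most $C\beta$ if the bar meets some $T_i$, and at most $C\alpha$ otherwise. The point $T_i$ acts as a lever that magnifies the displacement $\alpha s_i$ to $\beta s_i$.

Now consider an arbitrary placement of the free points, and a tolerance $\eta$. A bar is {\bf good} if its length is within $\eta$ of the prescribed one. A point $X_{il}$ is good if its bars to anchors are good. Any other free point is good if all its bars, and all the points $X_{il}$ joined to it, are good. Let $s_{il}\in\{\pm1\}$ be the sign of $X_{il}\cdot\e_l-1$.

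\begin{Lem}\label{lem:decode}
There is an absolute constant $c_0>0$ such that the following hold for $\eta\le c_0\alpha^2$.
\begin{itemize}
\item[(i)] A good $X_{il}$ is within $C\eta/\alpha$ of $(1+\alpha s_{il})\e_l$.
\item[(ii)] A good $Y_i$ is within $C\eta/\alpha$ of $\alpha(s_{i1},s_{i2},s_{i3})$, and these three signs are equal. A good $Y_{\mathcal C}$ is within $C\eta/\alpha$ of $\alpha(s_{i_11},s_{i_22},s_{i_33})$, and these three signs satisfy $\mathcal C$.
\item[(iii)] A good $T_i$ is within $C\eta/\alpha$ of $(\beta s_{i1}-\alpha/\beta)\e_2$.
\end{itemize}
\end{Lem}
\begin{proof}
For a good point, the equations \eqref{equ:tie} hold up to $O(\eta)$.

$(i)$ Two coordinates of $X_{il}-\e_l$ are $O(\eta)$. The third, $x$, satisfies $x^2=\alpha^2+O(\eta)$. Hence $\big||x|-\alpha\big|=O(\eta/\alpha)$.

$(ii)$ Let $Y$ be the point, and let its $l$-th neighbor be $(1+h)\e_l+O(\eta/\alpha)$, where $h=\pm\alpha$. The bar between them gives
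\[
3\alpha^2-2(1+h)\,Y\cdot\e_l+(1+h)^2=1+2\alpha^2+O(\eta/\alpha).
\]
Since $h^2=\alpha^2$, this says that $Y\cdot\e_l=h+O(\eta/\alpha)$. Insert this in the second equation of \eqref{equ:tie} and divide by $\alpha$. We obtain an equation between integers, with error $O(\eta/\alpha^2)<1$. So it holds exactly.

$(iii)$ As in $(i)$, $T_i=(\beta s'-\alpha/\beta)\e_2+O(\eta/\beta)$ for some sign $s'$. Therefore
\[
|T_i-X_{i1}|^2=1+\alpha^2+\beta^2+\alpha^2/\beta^2+2\alpha(s_{i1}-s')+O(\eta/\alpha).
\]
The bar forces $s'=s_{i1}$.
\end{proof}

\section{The Hardness of SLAM for a Large Coupling Number}\label{sec:hard}

In this section, $\sigma,\tau,\rho$ and $D$ are rational-valued functions of $k$, computable in time polynomial in $k$. They and their reciprocals are bounded by a polynomial in $k$, of arbitrary degree. Constant values are allowed, and $k$ is assumed to be large.

\subsection{Reformulation as a pose graph}

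Take the framework of Section~\ref{sec:bars}, a solution $s$, and an integer $\ell\ge1$. Put $\lambda=\rho/4$. The pose graph has a vertex $1$, a vertex for each point, and an edge from $1$ to each anchor. Each bar $b=PQ$, with any anchor listed last, becomes a directed path from $P$ to $Q$ with $2\ell+1$ edges. We call the middle edge {\bf long}. The first $\ell$ edges form a {\bf joint}, and so do the last $\ell$. The graph does not depend on $s$.

All poses of the first joint have true position $\lambda P(s)$, and all poses of the second have true position $\lambda Q(s)$. Vertex $1$ and the vertices of the points have true orientation $1$. Let $d_b$ be the length of the bar, and let $u_b$ be the unit vector along $Q^\circ-P^\circ$. Both ends of the long edge have true orientation $\omega_b$, the unit quaternion closest to $1$ that rotates $u_b$ to the direction of $Q(s)-P(s)$. The orientations inside the joints will be chosen later. Thus, in a joint, the robot turns on the spot.

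The instance has type $(N,14\ell,\rho)$. The noiseless translation is $0$ in a joint, $\lambda d_bu_b$ on a long edge, and $\lambda Q$ on the edge from $1$ to an anchor $Q$. The noiseless rotation is $1$ outside the joints. Consequently, \emph{only the rotation measurements inside the joints have a law that depends on $s$.}

For an MLE, define the {\bf defect} $\eta_b$ of the bar $b=PQ$ by letting $\lambda\eta_b$ be the sum of:
\begin{itemize}
\item the diameters of the sets of estimated positions in its two joints;
\item $|p_j-p_i-\lambda d_bR_iu_b|$, where $(i,j)$ is its long edge;
\item $|p_Q-\lambda Q|$, if $Q$ is an anchor.
\end{itemize}
In the placement $P\mapsto p_P/\lambda$ of the free points, the length of $b$ is within $\eta_b$ of $d_b$.

\begin{Lem}\label{lem:defect}
For any true orientations inside the joints, with probability at least $0.99$, every MLE satisfies
\[
\sum_b\eta_b\le CN\,\frac{\tau\sqrt\ell}{\rho}\,(1+\sigma\sqrt\ell).
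\]
\end{Lem}
\begin{proof}
We first show that $\E\min f\le CN$. Keep all poses true, except those inside the joints. There are at most $2N$ edges outside the joints, each with expected cost at most $6$. In a joint with vertices $0,\dots,\ell$, use \eqref{equ:coords} with
\[
w_j=\exp(-j\gamma/\ell)\,\zeta_1\cdots\zeta_j,\qquad\gamma=\log(\zeta_1\cdots\zeta_\ell).
\]
The rotation cost is at most $|\gamma|^2/\sigma^2\ell$, which has bounded mean by Lemma~\ref{lem:noise}(i). These orientations are independent of $t_j=\tau g_j$. So $Z=\sum_jR_{j-1}t_j$ has law $\mathcal N(0,\tau^2\ell I)$. Taking $p_j-p_{j-1}=R_{j-1}t_j-Z/\ell$ closes the joint, with translation cost $|Z|^2/\tau^2\ell$ of mean $3$.

Now let $(r_i,p_i)$ be an MLE, and let $K^2$ be its cost on one joint. Its orientations depend on the translation noise, so we compare them with dead reckoning. Put
\[
B_j=\Rot(q_1\cdots q_j),\qquad S_j=\sum_{i\le j}B_{i-1}t_i,\qquad M=\max_j|S_j|,\qquad U_j=R_jB_j^\top .
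\]
Then $S_j$ is a Gaussian random walk, and $\E M^2\le12\tau^2\ell$ by Doob's inequality. Also $\|U_j-U_{j-1}\|\le2|r_j-r_{j-1}q_j|$, and these norms sum to at most $2\sigma\sqrt\ell K$. Since $R_{i-1}t_i=U_{i-1}(S_i-S_{i-1})$, summation by parts gives
\begin{equation}\label{equ:joint}
\max_j|p_j-p_0|\le M(1+2\sigma\sqrt\ell K)+\tau\sqrt\ell K .
\end{equation}
An edge $e$ outside the joints, with cost $K^2$, contributes at most $\tau(K+|g_e|)$ to $\lambda\eta_b$. All these costs add up to $\min f$. Sum over the bars and apply the Cauchy--Schwarz inequality. Then $\lambda\sum_b\eta_b$ is bounded by a random variable that does not depend on the choice of MLE, with mean at most $CN\tau\sqrt\ell(1+\sigma\sqrt\ell)$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Dead reckoning is the best efficient estimator in the worst case}

\begin{Thm}\label{thm:hard}
There are absolute constants $c,C>0$ with the following property. Suppose that $D\ge14$ and $\Gamma\ge Ck^2$. Then there are families $\mathcal F_k$ of instances of type $(k,D,\rho)$ such that:
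\begin{itemize}
\item[(i)] On each instance, with probability at least $0.99$, every MLE satisfies
\[
\max_i\frac{|p_i-p_i^\tru|}{\rho}+|R_n\e_1-R_n^\tru\e_1|\le\frac{Ck^{3/2}}{\Gamma}\,\Delta .
\]
\item[(ii)] Suppose that an efficient estimator achieves $|p_n-p_n^\tru|\le c\rho\Delta$ with probability at least $\frac23$, on each instance of each $\mathcal F_k$. Then $\mathrm{NP}=\mathrm{RP}$. The same holds for the requirement $|R_n\e_1-R_n^\tru\e_1|\le c\Delta$.
\item[(iii)] On every instance of type $(k,D,\rho)$, an efficient estimator achieves root mean squared errors $C\rho\Delta$ for each position and $C\Delta$ for each orientation. Its orientations depend only on the rotation measurements.
\end{itemize}
\end{Thm}
\begin{proof}
Let $\ell=\min\{\lfloor D/14\rfloor,\lfloor\sigma^{-2}\rfloor\}$, so that $c\Delta\le\sigma\sqrt\ell\le\Delta$. For a small absolute constant $c_1$, fixed in the proof of $(ii)$, put
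\[
\beta=c_1\sigma\sqrt\ell,\qquad\alpha=\beta/\sqrt k,\qquad O=\{1\}.
\]
The family $\mathcal F_k$ has one instance for each system $\Phi$ with a unique solution $s$ and $24|\Phi|\le k$. In each joint, the true orientations move between $1$ and $\omega_b$ in $\ell$ equal geodesic steps. Vertex $n$ is the tail of the long edge in the bar from $T_1$ to $T_1^\circ+\e_1$. Thus
\begin{equation}\label{equ:target}
p_n^\tru=\lambda(\beta s_1-\alpha/\beta)\e_2,\qquad R_n^\tru\e_1=\frac{\e_1-\beta s_1\e_2}{\sqrt{1+\beta^2}} .
\end{equation}

$(i)$ We have $N\le k$ and $\tau\sqrt\ell/\rho\le\Delta^2/\Gamma$. By Lemma~\ref{lem:defect}, with probability at least $0.99$, every defect is at most $\eta=Ck\Delta^2/\Gamma$. Since $\alpha^2\ge c\Delta^2/k$, the hypothesis on $\Gamma$ gives $\eta\le c_0\alpha^2$. So all points are good. By Lemma~\ref{lem:decode}, the signs $s_{i1}$ solve $\Phi$, and hence they equal $s$. The same lemma puts every point within $C\eta/\alpha\le Ck^{3/2}\Delta/\Gamma$ of its place in \eqref{equ:place}. Every pose except the first lies in a joint, which gives the bound on the positions. The defect of the long edge at vertex $n$ then gives the bound on the heading.

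$(ii)$ Let $\mathbb P_s$ be the law of the measurements. Let $\mathbb P_0$ be the same law, except that $q_e=z_e$ on all edges. Then $\mathbb P_0$ depends on $\Phi$ but not on $s$. On an edge of a joint of $b$, the noiseless rotation is within $C|\omega_b-1|/\ell$ of $1$. We have $|\omega_b-1|\le C\beta$ for the five bars at $T_1$, and $|\omega_b-1|\le C\alpha$ for the others. By Lemma~\ref{lem:noise}(ii),
\[
\mathrm{KL}(\mathbb P_s\,\|\,\mathbb P_0)\le\frac{C(\beta^2+k\alpha^2)}{\sigma^2\ell}\le Cc_1^2 .
\]
By Pinsker's inequality, we can fix $c_1$ so that the total variation distance is at most $0.05$.

Given $\Phi$, we take $k$ of order $|\Phi|$, build the graph, and sample the rounded measurements from $\mathbb P_0$. This is a product of explicit three-dimensional laws. It can be sampled in polynomial time within total variation $0.01$. On this input, the estimator meets its error bound with respect to \eqref{equ:target} with probability at least $\frac23-0.06>0.55$. The two possible positions in \eqref{equ:target} are $2\lambda\beta$ apart, and the two possible headings are at least $\beta$ apart. So for small $c$, the nearer one reveals $s_1$. Now apply Lemma~\ref{lem:sat}(i).

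$(iii)$ Since $\Gamma\ge1$, we have $\tau\le\sigma\rho$. If $\sigma\sqrt D\le1$, use dead reckoning along shortest paths from vertex $1$, and apply Lemma~\ref{lem:path}(i). Otherwise $\Delta=1$, and it suffices to return $\hat1$ for every pose.
\end{proof}

\textbf{Remark.} Suppose that $\sqrt k\,\Delta$ is small, so that $\Gamma=\sigma^2\rho\sqrt D/\tau$. Theorem~\ref{thm:easy} applies when $\Gamma\le ck^{-1/2}$, and Theorem~\ref{thm:hard} applies when $\Gamma\ge Ck^2$. The other parameters may be arbitrarily large or small powers of $k$. Hence the exponents of $\sigma,\tau,\rho$ and $D$ in the boundary $\tau\approx\sigma^2\rho\sqrt D$ are exact. Moreover, if $\Gamma=k^A$, the MLE is more accurate than any efficient estimator, in the worst case over $\mathcal F_k$, by a factor of order at least $k^{A-3/2}$.

\subsection{Maps of logarithmic size}

Theorem~\ref{thm:hard} loses two factors of $k$. One comes from hiding all the bars in the noise at once. The other comes from allowing the whole cost to concentrate on one bar. When the drift is large, mixing removes the first and Lemma~\ref{lem:sat}(ii) removes the second. Define the mean position error by
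\[
\mathrm{err}=\frac1{n\rho}\sum_{i=1}^n|p_i-p_i^\tru| .
\]

\begin{Thm}\label{thm:log}
There is an absolute constant $c>0$, and for each $\delta>0$ a constant $C_\delta$, with the following property. Suppose that
\[
\rho\ge C_\delta\,\frac\tau\sigma\,\log k .
\]
Then there are families of instances of type $(k,\,C\sigma^{-2}\log k,\,\rho)$ such that:
\begin{itemize}
\item[(i)] On each instance, with probability at least $0.99$, every MLE has $\mathrm{err}\le\delta$.
\item[(ii)] If an efficient estimator has $\mathrm{err}\le c$ with probability at least $\frac23$ on each instance, then $\mathrm{NP}=\mathrm{RP}$.
\end{itemize}
\end{Thm}
\begin{proof}
Let $\Phi$ have a unique solution, with first variable $y$. Let $\Psi$ and $O$ be given by Lemma~\ref{lem:sat}(ii), with $24|\Psi|\le k$. Take a solution $s$ of $\Psi$. It equals $y$ on $O$. Build the pose graph of $(\Psi,O)$ with
\[
\ell=\lceil3\sigma^{-2}\log k\rceil,\qquad\beta=\tfrac1{10},
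\]
and with a small constant $\alpha$ depending on $\delta$. The family contains these instances for all choices of the orientations inside the joints. Note that each point lies on at most $C$ bars.

$(i)$ By Lemma~\ref{lem:defect}, with probability at least $0.99$ the mean defect satisfies
\[
\bar\eta:=\frac1N\sum_b\eta_b\le C\,\frac{\tau}{\sigma\rho}\log k\le\frac C{C_\delta}.
\]
Use Lemma~\ref{lem:decode} with tolerance $\eta=c_0\alpha^2$. At most $\nu=N\bar\eta/\eta$ bars are not good, so at most $C\nu$ points are not good. The signs $s_{i1}$ satisfy a clause $\mathcal C$ whenever $Y_{\mathcal C}$ and the points $Y_i$ of its variables are good. They therefore violate at most $C\nu$ clauses. By Lemma~\ref{lem:sat}(ii), $s_{i1}=y$ for all but $C\nu$ indices $i\in O$.

A good point of the form $X$ or $Y$ is within $C\alpha$ of its true place, whatever its signs are. So is a good $T_i$ with $s_{i1}=y$. Each of the at most $C\nu$ remaining points is within $C(1+\eta_b)$ of its true place, where $b$ is one of its bars to an anchor. Every joint has $\ell+1$ poses, and $n\ge2\ell N$. Averaging over the joints gives
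\[
\mathrm{err}\le C(\alpha+\bar\eta/\alpha^2).
\]
Choose $\alpha$ small, and then $C_\delta$ large.

$(ii)$ Choose the orientations inside the joints independently and uniformly. The estimator still succeeds with probability at least $\frac23$. In a joint we have $q_j=(r_{j-1}^\tru)^*\zeta_jr_j^\tru$, where the $\zeta_j$ are independent copies of $z$ and are independent of the orientations. Given the $\zeta_j$, the measurements $q_1,\dots,q_{\ell-1}$ are independent and uniform. Moreover,
\[
q_1\cdots q_\ell=(r_0^\tru)^*\,\zeta_1\cdots\zeta_\ell\,r_\ell^\tru .
\]
By Lemma~\ref{lem:noise}(iii), $(q_1,\dots,q_\ell)$ is within $Ck^{-3/2}$ of the uniform law on $\U^\ell$. There are at most $2k$ joints. So, up to total variation $Ck^{-1/2}$, we can sample all the measurements without knowing $s$, by making the rotations in the joints uniform.

The poses in the joints at the points $T_i$ form a known set of at least $cn$ vertices. All of them have true position $\lambda(\beta y-\alpha/\beta)\e_2$. If $\mathrm{err}$ is below a small absolute constant, the mean of their estimated positions reveals $y$. Now apply Lemma~\ref{lem:sat}(i).
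\end{proof}

\textbf{Remark.} The length $\tau/\sigma$ is the natural scale here. Replace the true poses by $(w_ir_i^\tru,W_ip_i^\tru)$. By \eqref{equ:coords}, a noiseless rotation changes by $|w_j-w_i|$, and a noiseless translation changes by at most $2\rho|w_j-w_i|$. In units of the noise, the second change is at most $2\sigma\rho/\tau$ times the first.

So far, the long edges have length of order $\rho$. This is not essential.

\begin{Cor}\label{cor:unit}
Suppose that $\sigma=\tau$ and $C_\delta\log^2k\le\rho\le1/(C_\delta\sigma)$. Then the conclusions of Theorem~\ref{thm:log} hold for instances in which $|p_i^\tru-p_j^\tru|\le1$ on every edge.
\end{Cor}
\begin{proof}
Subdivide each edge outside the joints into $J=\lceil\rho\rceil\le\ell$ equal steps, with constant true orientation. The number of loops is unchanged, and the law of the new measurements does not depend on $s$. So the proof of $(ii)$ still applies.

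Keeping the new poses true gives $\E\min f\le CNJ$. Consider a subdivided edge with total noiseless translation $t$. Let $K^2$ be the sum of its costs at the MLE and at the true poses. The estimated orientations along it vary by at most $C\sigma\sqrt JK$ in total. Hence
\[
\max_j|p_j-p_0-(j/J)R_0t|\le C(\sigma\rho+\tau)\sqrt JK .
\]
Use the left side as the contribution of this edge to $\lambda\eta_b$. With \eqref{equ:joint}, the proof of Lemma~\ref{lem:defect} now gives
\[
\bar\eta\le C\Big((\sigma+\tau/\rho)J+\frac{\tau\sqrt{\ell J}}{\rho}(1+\sigma\sqrt\ell)\Big)\le C\Big(\sigma\rho+\frac{\log k}{\sqrt\rho}\Big),
\]
which is small for large $C_\delta$. The position error of a new pose is at most the sum of the errors at the ends of its edge, plus $2\lambda\eta_b$. The rest of $(i)$ is unchanged.
\end{proof}

\section{Final Remarks}\label{sec:final}

We have shown that independent random noise does not make SLAM easy, even when it is arbitrarily small and the measurements determine the map. The relevant quantity is the coupling number $\Gamma$. When it and the drift are small, the standard part of the dual quaternion Laplacian provides a start from which the Gauss--Newton method reaches the MLE. When it is large, the translations may contain much more information about the poses than dead reckoning uses. Unless $\mathrm{NP}=\mathrm{RP}$, no choice of initialization, relaxation or block coordinate method extracts this information on every graph in polynomial time. The graphs and true poses in our lower bounds are constructed for the purpose, and only the noise is random.

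The following questions are left open.
\begin{enumerate}
\item For small drift, the range $ck^{-1/2}\le\Gamma\le Ck^2$ is not covered. Is the true boundary within logarithmic factors of $\Gamma=1$?
\item Can the factor $\log k$ be removed from Theorem~\ref{thm:log}?
\item Which conditions on the graph, for instance planarity, allow an efficient estimator to match the MLE when $\Gamma$ is large?
\end{enumerate}

\end{document}
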